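\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\PSD}{\mathbf{PSD}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\inte}{int}
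\DeclareMathOperator{\re}{Re}

\title{Matrix Completion and Decomposition\\ Characterize Semidefinite Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a chordal graph, completion and decomposition problems for positive semidefinite (PSD) matrices reduce to the cliques, and the same is known for phase-bounded matrices. This paper determines all matrix convex constraints on tuples of Hermitian matrices for which completion reduces to the cliques, and all conic ones for which decomposition does, separately for every graph. The main step is a rigidity theorem. If one missing off-diagonal entry of a $3$-by-$3$ matrix can always be filled in, then the space of entries carries the structure of a $C^*$-algebra, and the constraint on $2$-by-$2$ matrices is a translate of positive semidefiniteness over that algebra. No algebraic structure, self-duality or smoothness is assumed. As a consequence, translated convex cones are the only closed convex regions of the complex plane for which numerical range completion reduces to cliques on a connected noncomplete graph.
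\end{abstract}

\section{Introduction}
Consider a set of $n$-by-$n$ matrices defined by a property that passes to principal submatrices, and a graph $\G$ on $n$ vertices. In a \emph{completion} problem, the entries indexed by $\G$ are given, and the others are to be chosen so that the property holds. An obvious necessary condition is that the submatrices on the cliques of $\G$ have the property. In a \emph{decomposition} problem, a matrix that has the property and vanishes outside $\G$ is to be written as a sum of such matrices, each supported on a clique. It is customary to fix the property and ask for which graphs these reductions to cliques succeed. We fix the graph and ask for which properties they succeed.

\subsection{Completion and decomposition in and beyond the PSD cone}
For PSD matrices, both reductions hold exactly on chordal graphs. Completion was treated for banded patterns in \cite{DG} and in general in \cite{GJSW}, while decomposition and the duality between the two problems are due to \cite{AHMR,PPS}. These theorems underlie sparse semidefinite programming \cite{VA}. Matrices with entries in a $C^*$-algebra were considered in \cite{PPS}, and the graphs for a relative version of that problem were recently classified in \cite{DR}.

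Other properties have been examined one at a time. For matrices whose numerical range lies in a sector, called phase-bounded matrices, the reductions were proved for banded patterns in \cite{WCKQ} and for chordal patterns by Zhang, Ringh and Qiu \cite{ZRQ}. The latter paper is our starting point. Its proof maps the phase-bounded cone linearly onto $\PSD\times\PSD$, and its authors remark that the argument covers any cone which can be so mapped without disturbing sparsity patterns. This leaves open whether a cone can satisfy the chordal theorems for any other reason. There are negative examples, such as positive semidefinite polynomial matrices \cite{ZF}. For numerical ranges, \cite{JL,HHW} relate chordality to the intersection of the numerical ranges of all completions, which does not identify the regions that a single completion can respect.

Our answer also belongs with the results that recognize a $C^*$-algebra from its matrix order. Walter \cite{Wal} showed that the product of a given $C^*$-algebra is determined by positivity of $3$-by-$3$ matrices. The existence of a product on an operator system has been deduced from a norm identity \cite[Thm.~4.3]{BN}, from nuclearity in finite dimensions \cite{HP}, and from the noncommutative Bauer simplex property \cite{KS}. Tiersma \cite{Tie} obtains a $C^*$-structure at a fixed matrix size from a compatible Jordan product or, equivalently, from an order-reversing bijection of the open cone that is homogeneous of degree $-1$. In the present problem no product or inversion is available at the outset, and the hypothesis says nothing about matrices of size greater than three.

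\subsection{Problem formulation in matrix convex sets}
We consider constraints on $d$-tuples $X=(X_1,\dots,X_d)$ of Hermitian matrices. The case $d=2$ covers a single complex matrix $X_1+\mathbf{i}X_2$. The constraints are required to be closed and \emph{matrix convex}, which roughly means stable under direct sums and compressions. Phase bounds, gain bounds, convex numerical range constraints, linear matrix inequalities $I\otimes A_0+\sum_k X_k\otimes A_k\succeq0$, and all their intersections are of this kind. So is every closed convex cone that is invariant under congruence. We ask two questions.
\begin{enumerate}
\item Given $\G$, for which constraints is a partial matrix completable as soon as its clique submatrices satisfy the constraint?
\item Given $\G$, for which conic constraints does every feasible sparse matrix decompose along the cliques?
\end{enumerate}
We answer both completely. Call a constraint \emph{semidefinite} if it has the form
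\begin{equation}\label{eq:lmi}
\sum_{k=1}^d (X_k-c_kI)\otimes A_k\succeq0,
\end{equation}
where $c\in\R^d$ and $A_1,\dots,A_d$ is a \emph{basis} of the space $\HH^{k_1}\oplus\dots\oplus\HH^{k_s}$ of all Hermitian matrices with some block diagonal structure. Thus a semidefinite constraint is a product of full PSD cones, written in other coordinates. After trivial reductions, $\G$ is connected and not complete, with $n$ vertices and largest clique size $\omega$. The first question then has a positive answer exactly when $\G$ is chordal and the constraint agrees with a semidefinite one at size $\omega$ and is implied by it at size $n$ (Theorem~\ref{thm:comp}). For the second question the implication at size $n$ is reversed. Both reductions hold only for the semidefinite cones themselves (Theorem~\ref{thm:dec}).

The difficulty lies in the path on three vertices. We minimize a linear functional over the possible last diagonal entries of a feasible $2$-by-$2$ matrix. Completability forces the optimal value to be a Hermitian form in the off-diagonal entry. The derivative of this form with respect to the functional defines a product, and the symmetry of its second derivatives forces that product to be associative.

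\subsection{Outline}
Section~\ref{sec:pre} collects notation and standard results, and Section~\ref{sec:fam} introduces the constraints. The rigidity theorem for the three-vertex path is proved in Section~\ref{sec:path}. Section~\ref{sec:all} gives the classification for arbitrary graphs. Section~\ref{sec:app} applies it to numerical ranges, matrix functions and real matrices, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Nomenclature}
We write $\HH^m$ for the $m$-by-$m$ Hermitian matrices, $S^*$ for the conjugate transpose, $e_i$ for the standard basis vectors, and $X[Q]$ for the principal submatrix indexed by $Q$. Let $V=\C^d$, with entrywise conjugation $x\mapsto x^*$. A tuple $X\in(\HH^m)^d$ is the same thing as a matrix $[x_{ij}]$ with entries in $V$ and $x_{ji}=x_{ij}^*$. The space of these matrices is denoted by $\HH^m(V)$. For a scalar matrix $S$ we put $S^*XS=(S^*X_kS)_{k=1}^d$, and $I\otimes x$ is the diagonal matrix with constant diagonal $x$.

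The dual space $V'$ is a copy of $\C^d$ acting by $h(x)=\sum_k h_kx_k$, so that $h^*(x)=\overline{h(x^*)}$. The real spaces $\HH^m(V')$ and $\HH^m(V)$ are paired by
\[
\langle\Phi,X\rangle=\sum_k\Tr(\Phi_kX_k)=\sum_{i,j}\varphi_{ij}(x_{ji}).
\]
The dual of a cone $K$ is $K^\circ=\{\Phi\mid\langle\Phi,X\rangle\ge0\text{ for all }X\in K\}$. Sesquilinear forms are conjugate linear in their first argument.

\subsection{Chordal graphs}
Graphs are undirected and have a loop at each vertex. A graph is \emph{chordal} if it has no induced cycle of length at least four. A \emph{partial matrix with pattern $\G$} has entries $x_{ij}=x_{ji}^*$ specified exactly on the edges and loops of $\G$. A full matrix has \emph{sparsity pattern} $\G$ if all its other entries vanish. A connected graph that is not complete contains an induced path on three vertices.

\begin{lemma}[\cite{GJSW}]\label{lem:grone}
A scalar partial Hermitian matrix with chordal pattern has a PSD completion if all its clique submatrices are PSD.
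\end{lemma}
The same holds for matrices of $k$-by-$k$ blocks, since replacing every vertex by a clique of size $k$ preserves chordality.

\subsection{Finite-dimensional $C^*$-algebras}
A finite-dimensional $C^*$-algebra $\A$ is isomorphic to a direct sum of full matrix algebras. We write $\PSD_m(\A)$ for the positive $m$-by-$m$ matrices over $\A$. These are the sums of matrices $[s_i^*s_j]$ with $s_i\in\A$. They are also the matrices $X$ with $\sum_{i,j} t_i^*x_{ij}t_j\succeq0$ for all $t_i\in\A$ \cite[Sec.~IV.3]{Tak}.

By theorems of Kadison \cite{Kad1,Kad2}, a unital order isomorphism between finite-dimensional $C^*$-algebras is the direct sum of an isomorphism and an anti-isomorphism. We use this in the following form.

\begin{lemma}\label{lem:kad}
Let $\A$ and $\A'$ be $C^*$-algebra structures on $V$ with the same involution, unit and positive cone. Then the product of $\A'$ is $(x,y)\mapsto exy+(1-e)yx$ for a central projection $e$ of $\A$. In particular, for given $\A$ there are only finitely many such $\A'$.
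\end{lemma}

The next lemma is a version of the arguments of Choi \cite{Choi} and Walter \cite{Wal}.

\begin{lemma}[Forced entries]\label{lem:force}
Let $Z=[z_{kl}]$ be a Hermitian matrix over $\A$ with $z_{ii}$ invertible. Suppose that $[e_i\ v]^*Z[e_i\ v]\in\PSD_2(\A)$ for every scalar unit vector $v\perp e_i$. If $z_{jj}=z_{ji}z_{ii}^{-1}z_{ij}$, then $z_{jl}=z_{ji}z_{ii}^{-1}z_{il}$ for all $l$.
\end{lemma}
\begin{proof}
Put $y_{kl}=z_{kl}-z_{ki}z_{ii}^{-1}z_{il}$. The $i$th row and column of $Y$ vanish, so taking Schur complements gives $v^*Yv\succeq0$ for all scalar vectors $v$. Since $y_{jj}=0$, the choice $v=e_j+\lambda e_l$ gives $\lambda y_{jl}+\bar\lambda y_{jl}^*+|\lambda|^2y_{ll}\succeq0$. Dividing by $|\lambda|$ and letting $\lambda\to0$ from every direction shows that $y_{jl}=0$.
\end{proof}

\subsection{Convex-concave functions}
Our value function will not be known to be smooth. The following consequence of Mignot's theorem supplies the derivatives that we need.

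\begin{lemma}\label{lem:saddle}
Let $\Omega$ be a product of two open convex subsets of Euclidean spaces, and let $F:\Omega\to\R$ be convex in the first variable and concave in the second. Then $F$ is differentiable on a set $\Omega_F$ of full measure. For almost every $p\in\Omega_F$ there is a symmetric matrix $M$ such that
\[
\nabla F(q)=\nabla F(p)+M(q-p)+o(|q-p|)\qquad\text{as }q\to p,\ q\in\Omega_F.
\]
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app}.
\end{proof}

\section{From phase-bounded cones to matrix convex families}\label{sec:fam}
We use matrix convexity in the sense of \cite{EW}, truncated at size $n$.

\begin{definition}
A \emph{matrix convex family} $\bC=(\bC_1,\dots,\bC_n)$ consists of nonempty closed sets $\bC_m\subseteq\HH^m(V)$ such that
\[
\sum_i S_i^*X^{(i)}S_i\in\bC_m\quad\text{whenever}\quad X^{(i)}\in\bC_{m_i},\quad S_i\in\C^{m_i\times m},\quad\sum_iS_i^*S_i=I_m,
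\]
all sums being finite. It is \emph{conic} if this holds without the condition $\sum_iS_i^*S_i=I_m$. It is \emph{proper} if $d\ge1$ and $\bC_1\subseteq\R^d$ has nonempty interior and contains no line.
\end{definition}

Such a family is closed under convex combinations, unitary similarity, principal submatrices, and direct sums of size at most $n$. Hence $\bC_m$ determines the sets of smaller size. A conic family is the same as one closed convex cone $\bK_n$ invariant under $X\mapsto S^*XS$, the other members being $\bK_m=\{X\mid X\oplus0\in\bK_n\}$.

\begin{definition}
Let $\G$ have $m\le n$ vertices. A family $\bC$ has the \emph{completion property} on $\G$ if every partial matrix with pattern $\G$ whose clique submatrices belong to $\bC$ has a completion in $\bC_m$. A conic family $\bK$ has the \emph{decomposition property} on $\G$ if every element of $\bK_m$ with sparsity pattern $\G$ is a sum of elements of $\bK_m$, each supported on a clique.
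\end{definition}

\begin{remark}\label{rem:red}
Both properties are trivial on complete graphs, and each holds on $\G$ if and only if it holds on every component. So only connected noncomplete graphs need attention. Properness is likewise no restriction. An affine equation valid on $\bC_1$ holds on all $\bC_m$, because $X$ is determined by the values $v^*Xv$. If $\bC_1$ contains a line with direction $y$, then $\bC_m$ contains lines with directions $vv^*\otimes y$, and is therefore invariant under adding $\HH^m\otimes y$. We may thus pass to the affine hull of $\bC_1$ and factor out its lines, which affects neither property. The result is a proper family or the trivial family with $d=0$.
\end{remark}

Suppose that $V$, with its given involution, carries the structure of a $C^*$-algebra $\A$, and let $c\in\R^d$. We call
\[
\bP_m=I_m\otimes c+\PSD_m(\A)
\]
a \emph{semidefinite family}. If $A_k$ is the block diagonal matrix representing the $k$th basis vector of $V$, this is the constraint \eqref{eq:lmi}. The only extreme point of $\bP_1$ is $c$, and $\bP$ is conic exactly when $c=0$. In that case the dual cones $\bP_m^\circ$ again form a semidefinite family. Indeed, by self-duality of the PSD cone, they are obtained by replacing $(A_k)$ with its dual basis for the trace inner product.

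\begin{example}\label{ex:nr}
A nonempty closed convex set $\Delta\subseteq\R^d$ defines the matrix convex family
\[
\bW_m(\Delta)=\{X\in\HH^m(V)\mid v^*Xv\in\Delta\text{ for all unit vectors }v\in\C^m\}.
\]
For $d=2$ it consists of the complex matrices with numerical range in $\Delta$. If $\Delta$ is the sector between angles $\alpha$ and $\beta$, with $0<\beta-\alpha<\pi$, we obtain the phase-bounded cone $\mathbf{SS}[\alpha,\beta]$. The description in \cite[Sec.~3]{ZRQ} says that this family is semidefinite, with $\A=\C\oplus\C$.
\end{example}

\begin{lemma}\label{lem:cone}
Let $\bK$ be a proper conic family.
\begin{enumerate}
\item Each $\bK_m$ is pointed, and there is a constant $\kappa$ with $\|X\|\le\kappa\|\sum_ix_{ii}\|$ for all $X\in\bK_m$.
\item The cones $\bK_m^\circ$ form a proper conic family, and $I_m\otimes b\in\inte\bK_m$ for all $b\in\inte\bK_1$.
\item If $X\in\bK_m$, $\Phi\in\bK_m^\circ$ and $\langle\Phi,X\rangle=0$, then $\sum_l\varphi_{il}(x_{lj})=0$ for all $i,j$.
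\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $X\in\bK_m$ and $\sum_ix_{ii}=0$. In every orthonormal basis, the diagonal entries of $X$ lie in the pointed cone $\bK_1$ and sum to zero. So $v^*Xv=0$ for all $v$, and $X=0$. This gives pointedness, and compactness gives $\kappa$.

The dual family is conic because $\langle S\Phi S^*,X\rangle=\langle\Phi,S^*XS\rangle$, and it is proper because $\bK_1^\circ$ is pointed with nonempty interior. For nonzero $\Phi\in\bK_m^\circ$, statement 1 shows that $\sum_i\varphi_{ii}$ is a nonzero element of $\bK_1^\circ$. Hence $\langle\Phi,I\otimes b\rangle>0$, so $I\otimes b$ is an interior point.

In statement 3, the function $t\mapsto\langle\Phi,(I+tS)^*X(I+tS)\rangle$ has a minimum at $t=0$. Thus $\re\Tr(\sum_k\Phi_kX_kS)=0$ for all complex $S$, that is, $\sum_k\Phi_kX_k=0$.
\end{proof}

\section{Completability on the three-vertex path}\label{sec:path}
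In this section we prove the following result.

\begin{theorem}[Rigidity]\label{thm:rigid}
If a proper matrix convex family $\bC$ has the completion property on the path with three vertices, then $\bC_2=\bP_2$ for a semidefinite family $\bP$.
\end{theorem}

Until Section~\ref{sec:homog}, the family is assumed to be conic and is denoted by $\bK$. The hypothesis says that whenever $\smat{b&x\\x^*&a}$ and $\smat{b&y\\y^*&a'}$ lie in $\bK_2$, there is $z\in V$ with
\begin{equation}\label{eq:Z}
Z=\mat{b&x&y\\x^*&a&z\\y^*&z^*&a'}\in\bK_3.
\end{equation}

\subsection{A value function and its Hermitian form}
Let $\Omega=\inte\bK_1\times\inte\bK_1^\circ$. For $p=(b,\varphi)\in\Omega$ and $x\in V$, define
\begin{equation}\label{eq:F}
F_p(x)=\min\Big\{\varphi(a)\ \Big|\ \mat{b&x\\x^*&a}\in\bK_2\Big\}.
\end{equation}
For a semidefinite family this equals $\varphi(x^*b^{-1}x)$.

The problem is feasible, since $\smat{b&\varepsilon x\\\varepsilon x^*&b}\in\bK_2$ for small $\varepsilon>0$, and so $a=\varepsilon^{-2}b$ is admissible. The minimum is attained because $\varphi$ has compact sublevel sets on $\bK_1$. We call a minimizer \emph{optimal for $x$}. If $F_p(x)=0$, then $a=0$ is optimal. Congruence by $\operatorname{diag}(\varepsilon,\varepsilon^{-1})$ and Lemma~\ref{lem:cone}(1) then give $x=0$. Hence $F_p(x)>0$ for $x\ne0$.

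The function $F$ is concave in $\varphi$. It is jointly convex and positively homogeneous in $(b,x)$ on the open set $\inte\bK_1\times V$. A subgradient at $(b,x)$ therefore provides $f\in V'$ and a real functional $\psi$ such that
\begin{equation}\label{eq:sub}
F_{(\tilde b,\varphi)}(\tilde x)\ge2\re f(\tilde x)-\psi(\tilde b)\quad\text{for all }(\tilde b,\tilde x),\text{ with equality at }(b,x).
\end{equation}
We call $(\psi,f)$ a \emph{multiplier for $x$}. Matrices with first entry in $\inte\bK_1$ are dense in $\bK_2$, so \eqref{eq:sub} implies
\[
\Phi=\mat{\psi&-f^*\\-f&\varphi}\in\bK_2^\circ,\qquad\text{and in particular }\psi\in\bK_1^\circ.
\]
If $Z$ is as in \eqref{eq:Z} and $a$ is optimal for $x$, then $\langle\Phi\oplus0,Z\rangle=0$. Lemma~\ref{lem:cone}(3), with $(i,j)=(2,1),(2,2),(2,3),(1,3)$, yields
\begin{equation}\label{eq:kkt}
f(b)=\varphi(x^*),\qquad f(x)=F_p(x),\qquad f(y)=\varphi(z),\qquad\psi(y)=f^*(z).
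\end{equation}

\begin{lemma}\label{lem:form}
For each $p\in\Omega$ there is an inner product $B_p$ on $V$ with $F_p(x)=B_p(x,x)$. Every multiplier $(\psi,f)$ for $x$ satisfies $f=B_p(x,\cdot)$.
\end{lemma}
\begin{proof}
Take any multipliers $(\psi_x,f_x)$ and $(\psi_y,f_y)$ for $x$ and $y$. Choose $Z$ with $a$ optimal for $x$ and $a'$ optimal for $y$. By \eqref{eq:kkt}, $f_x(y)=\varphi(z)$. Exchanging the last two indices gives $f_y(x)=\varphi(z^*)$. Hence $f_x(y)=\overline{f_y(x)}$. This shows that $B_p(x,y):=f_x(y)$ is independent of the choice of multiplier and is a Hermitian form. Finally, $B_p(x,x)=F_p(x)$ by \eqref{eq:kkt}.
\end{proof}

It is convenient to work with the nondegenerate bilinear form $g_p(x,y)=B_p(x^*,y)$. We usually omit $p$. Then
\begin{equation}\label{eq:g}
\overline{g(x,y)}=g(y^*,x^*),\qquad g(x,b)=\varphi(x),
\end{equation}
and a multiplier for $x$ has $f=g(x^*,\cdot)$ and $f^*=g(\cdot,x)$.

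\subsection{First derivatives: a product}
By polarization, the coefficients of $g_p$ are linear combinations of finitely many convex-concave functions $p\mapsto F_p(x)$. By Lemma~\ref{lem:saddle}, $p\mapsto g_p$ is differentiable on a set $\Omega'$ of full measure, and at almost every point of $\Omega'$ its gradient has a symmetric derivative along $\Omega'$. We call these points \emph{regular}.

Write $D_y$ for the derivative with respect to $b$ in the direction $y$, and $\partial_h$ for the derivative with respect to $\varphi$ in the direction $h$. Extend both complex linearly to $y\in V$ and $h\in V'$. At each $p\in\Omega'$, define a bilinear product on $V$ by
\begin{equation}\label{eq:prod}
h(xy)=\partial_hg(x,y)\qquad\text{for all }h\in V'.
\end{equation}
This product depends on $p$ and is not yet known to be associative.

\begin{lemma}\label{lem:first}
Let $p=(b,\varphi)\in\Omega'$. Then $(xy)^*=y^*x^*$, the element $b$ is a unit, and $x^*x$ is the unique optimal element for $x$. Moreover,
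\begin{equation}\label{eq:pde}
g(xy,w)=g(x,yw)=-D_yg(x,w)\qquad\text{for all }x,y,w\in V,
\end{equation}
and $B_p(x,yx)\ge0$ for all $x\in V$ and $y\in\bK_1$.
\end{lemma}
\begin{proof}
Differentiating \eqref{eq:g} with respect to $\varphi$ gives $(xy)^*=y^*x^*$ and $xb=x$, hence also $bx=x$. If $a$ is optimal for $x$, then $F_{(b,\tilde\varphi)}(x)\le\tilde\varphi(a)$ for all $\tilde\varphi$, with equality at $\varphi$. So $h(a)=\partial_hg(x^*,x)$ for all $h$, that is, $a=x^*x$. Similarly, \eqref{eq:sub} gives $\psi(y)=-D_yg(x^*,x)$ for a multiplier for $x$.

Choose $Z$ in \eqref{eq:Z} with $a=x^*x$ and $a'=y^*y$. For $\lambda\in\C$, congruence by $[e_1\ \ e_2+\lambda e_3]$ shows that
\[
a_\lambda=x^*x+\lambda z+\bar\lambda z^*+|\lambda|^2y^*y
\]
is admissible for $x+\lambda y$. Since $\varphi(z)=B_p(x,y)$, we have $\varphi(a_\lambda)=F_p(x+\lambda y)$. Thus $a_\lambda=(x+\lambda y)^*(x+\lambda y)$ for all $\lambda$, and so $z=x^*y$. The last equation of \eqref{eq:kkt} now reads
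\[
-D_yg(x^*,x)=\psi(y)=g(x^*y,x).
\]
For fixed $y$, this says that the sesquilinear forms $-D_yg(x^*,w)$ and $g(x^*y,w)$ agree when $w=x$. By complex polarization they agree everywhere, so $-D_yg(x,w)=g(xy,w)$. Conjugating gives $-D_{y^*}g(w^*,x^*)=g(w^*,y^*x^*)$, which is the other half of \eqref{eq:pde}. Finally, $B_p(x,yx)=g(x^*,yx)=\psi(y)\ge0$ for $y\in\bK_1$.
\end{proof}

\subsection{Second derivatives: associativity}

\begin{lemma}\label{lem:assoc}
At a regular point, the product \eqref{eq:prod} is associative.
\end{lemma}
\begin{proof}
The identities \eqref{eq:pde} hold on the dense set $\Omega'$ and are polynomial in the coefficients of $g$ and their first derivatives. They may therefore be differentiated at a regular point $p$ by the product rule, and second derivatives commute there. With everything evaluated at $p$, put
\[
\ell_x=g(x,\cdot),\quad r_x=g(\cdot,x),\quad\Theta(h,k;x,y)=\partial_h\partial_kg(x,y),\quad[x,y,w]=(xy)w-x(yw).
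\]
The functionals $\ell_x$ and $r_x$ are held fixed when used as directions. By \eqref{eq:prod}, $k(\partial_h(xy))=\Theta(h,k;x,y)$. Hence
\begin{align}
\partial_h\big(g(xy,w)\big)&=h\big((xy)w\big)+\Theta(h,r_w;x,y),\nonumber\\
\partial_h\big(g(x,yw)\big)&=h\big(x(yw)\big)+\Theta(h,\ell_x;y,w).\label{eq:d2}
\end{align}
The left-hand sides agree by \eqref{eq:pde}, so
\begin{equation}\label{eq:ass}
h([x,y,w])=\Theta(h,\ell_x;y,w)-\Theta(h,r_w;x,y).
\end{equation}

We first show that the four-linear form
\[
R(u,x,y,w)=\Theta(\ell_u,\ell_x;y,w)
\]
is totally symmetric. It is symmetric in its first two arguments by definition. By \eqref{eq:pde}, we have $g(u,(xy)w)=g(u(xy),w)$ and $g(u,x(yw))=g(ux,yw)=g((ux)y,w)$. Subtracting gives $\ell_u([x,y,w])+r_w([u,x,y])=0$. When \eqref{eq:ass} is substituted here, the two terms $\Theta(\ell_u,r_w;x,y)$ cancel and leave
\begin{equation}\label{eq:swap}
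R(u,x,y,w)=\Theta(r_y,r_w;u,x).
\end{equation}
So $R$ is symmetric in its last two arguments. For the middle two, we differentiate with respect to $b$. Equations \eqref{eq:prod}, \eqref{eq:pde} and \eqref{eq:d2} give
\[
h\big(D_u(yw)\big)=\partial_hD_ug(y,w)=-\partial_h\big(g(y,uw)\big)=-h\big(y(uw)\big)-\Theta(h,\ell_y;u,w).
\]
Using this with $h=\ell_x$, we obtain
\begin{align*}
D_uD_yg(x,w)&=-(D_ug)(x,yw)-\ell_x\big(D_u(yw)\big)\\
&=g\big(x,\,u(yw)+y(uw)\big)+R(x,y,u,w).
\end{align*}
The left-hand side and the first term on the last line are symmetric in $u$ and $y$. Hence so is $R(x,y,u,w)$, and $R$ is totally symmetric.

Next define a linear map $\sigma:V\to V$ by $r_w=\ell_{\sigma w}$. It plays the role of a modular operator. The form $B'(x,w)=g(w,x^*)=B_p(w^*,x^*)$ is an inner product, and
\[
B'(x,\sigma w)=g(\sigma w,x^*)=g(x^*,w)=B_p(x,w).
\]
Thus $\sigma$ is positive definite for $B'$, and $V$ has a basis of eigenvectors of $\sigma$ with positive eigenvalues. By \eqref{eq:swap} and total symmetry,
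\[
R(u,x,y,w)=R(\sigma y,\sigma w,u,x)=R(u,x,\sigma y,\sigma w).
\]
Suppose that $R$ is nonzero on four eigenvectors, with eigenvalues $\lambda_1,\dots,\lambda_4$. Since the arguments may be permuted, $\lambda_i\lambda_j=1$ for all $i\ne j$. Positivity forces all four eigenvalues to equal $1$. Consequently $R$ is unchanged when $\sigma$ is applied to just one argument. Taking $h=\ell_u$ in \eqref{eq:ass}, we conclude that
\[
g(u,[x,y,w])=R(u,x,y,w)-R(u,\sigma w,x,y)=0
\]
for all $u$. As $g$ is nondegenerate, $[x,y,w]=0$.
\end{proof}

\subsection{Identification of the cone}

\begin{proof}[Proof of Theorem~\ref{thm:rigid} for conic families]
At a regular point $p=(b,\varphi)$, the space $V$ is an associative $*$-algebra with unit $b$. By \eqref{eq:pde}, $B_p(x,yw)=B_p(y^*x,w)$. So left multiplication is a faithful $*$-representation on the Hilbert space $(V,B_p)$, and $V$ is a $C^*$-algebra $\A_p$. Its positive cone is $\bK_1$. Indeed, $x^*x\in\bK_1$ because $x^*x$ is optimal for $x$, and every $y\in\bK_1$ acts as a positive operator by Lemma~\ref{lem:first}.

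By Fubini's theorem we can fix $b$ such that $(b,\varphi)$ is regular for almost every $\varphi$. By Lemma~\ref{lem:kad}, only finitely many algebras $\A_{(b,\varphi)}$ occur. One of them, say $\A$, therefore occurs for a set $\Sigma$ of functionals $\varphi$ of positive measure. Such a set spans $V'$. From now on all products are taken in $\A$, and we write $b=1$. We claim that
\begin{equation}\label{eq:slice}
\mat{1&y\\y^*&a'}\in\bK_2\quad\Longleftrightarrow\quad a'\succeq y^*y.
\end{equation}
The implication from right to left holds because $y^*y$ is admissible for $y$ and $0\oplus(a'-y^*y)\in\bK_2$. For the converse, choose $Z$ in \eqref{eq:Z} with $x=y$ and $a=y^*y$. This $a$ is optimal for every $\varphi\in\Sigma$, so \eqref{eq:kkt} gives $\varphi(z)=\varphi(a)$ for all these $\varphi$. Hence $z=a$, and $a'-a=(e_3-e_2)^*Z(e_3-e_2)\in\bK_1$. This proves \eqref{eq:slice}.

By \eqref{eq:slice}, Lemma~\ref{lem:force} applies with $i=1$ to every matrix in $\bK_3$ whose first entry is $1$. Consider the partial matrices
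\begin{equation}\label{eq:two}
\mat{1&s&t\\s^*&s^*s&?\\t^*&?&t^*t}\qquad\text{and}\qquad\mat{1&s&?\\s^*&s^*s&y\\?&y^*&a'}.
\end{equation}
The first has a completion in $\bK_3$ for all $s,t\in\A$, and the $(2,3)$ entry is forced to be $s^*t$. So $\smat{s^*s&s^*t\\t^*s&t^*t}\in\bK_2$, and taking sums gives $\PSD_2(\A)\subseteq\bK_2$.

Conversely, every $Y\in\bK_2$ has the form $\smat{s^*s&y\\y^*&a'}$, because its first entry is positive. The second matrix in \eqref{eq:two} then has a completion, with $(1,3)$ entry $z$, say. Lemma~\ref{lem:force} gives $y=s^*z$, and \eqref{eq:slice} gives $a'\succeq z^*z$. Thus $Y\succeq[s\ z]^*[s\ z]\succeq0$. Hence $\bK_2=\PSD_2(\A)$.
\end{proof}

\subsection{Families that are not conic}\label{sec:homog}

\begin{proof}[Proof of Theorem~\ref{thm:rigid} in general]
Let $\hat V=V\oplus\C$, let $\tau$ be its last coordinate, and fix $x_0\in\bC_1$. For $m\le3$, let $\bK_m$ be the closure of
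\[
\{(S^*XS,\,S^*S)\mid X\in\bC_m,\ S\in\C^{m\times m}\text{ invertible}\}\subseteq\HH^m(\hat V).
\]
Since $\bC_m$ is closed and unitarily invariant, a pair $(X,T)$ with $T\succ0$ lies in $\bK_m$ if and only if $T^{-1/2}XT^{-1/2}\in\bC_m$. By matrix convexity, a sum $\sum_iS_i^*(X^{(i)},I)S_i$ with $X^{(i)}$ in $\bC$ therefore lies in $\bK_m$ whenever $\sum_iS_i^*S_i\succ0$. Adding $\varepsilon I\otimes(x_0,1)$ and letting $\varepsilon\to0$ removes this restriction. It follows that $\bK$ is a conic family. It is proper, since $\bK_1$ is the closed cone over $\bC_1\times\{1\}$.

We check that $\bK$ has the completion property on the path with edges $\{1,2\}$ and $\{1,3\}$. Let $\hat X$ be a partial matrix with both clique submatrices in $\bK_2$, and suppose first that their $\tau$-parts are positive definite. The Cholesky factors of these two parts have the same first entry, so they are the submatrices $S[\{1,2\}]$ and $S[\{1,3\}]$ of a matrix
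\[
S=\mat{s_1&s_2&s_3\\0&s_4&0\\0&0&s_5}.
\]
For both edges $Q$ and all $Z$ we have $(S^*ZS)[Q]=S[Q]^*Z[Q]S[Q]$. The two matrices $(S[Q]^*)^{-1}\hat X[Q]S[Q]^{-1}$ have $\tau$-part $I$ and the same first entry. Their $V$-parts lie in $\bC_2$ and so have a common completion $Z\in\bC_3$. Then $S^*(Z,I)S\in\bK_3$ completes $\hat X$. For general $\hat X$, add $\varepsilon I\otimes(x_0,1)$ and pass to a convergent subsequence of completions, using Lemma~\ref{lem:cone}(1). Note that if the specified $\tau$-parts are diagonal, then so is $S$, and we obtain a completion with diagonal $\tau$-part.

By the conic case, $\hat V$ is a $C^*$-algebra $\hat\A$ with $\bK_2=\PSD_2(\hat\A)$. The functional $\tau$ is positive and nonzero, so $\tau(1)>0$. For $s,t\in\ker\tau$, the first matrix in \eqref{eq:two} has a completion with diagonal $\tau$-part, and its $(2,3)$ entry is $s^*t$ by Lemma~\ref{lem:force}. Hence $\tau(s^*t)=0$. Since $\hat\A=\C1+\ker\tau$, the functional $\tau/\tau(1)$ is multiplicative. Thus $\A=\ker\tau=V$ is a $*$-ideal, and $\hat\A=\A\oplus\C e$ for a central projection $e$ with $\tau(e)>0$. Write $e/\tau(e)=(c,1)$. The matrix
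\[
(X,I)=(X-I\otimes c,\,0)+I\otimes e/\tau(e)
\]
is positive if and only if $X-I\otimes c\in\PSD_2(\A)$. Therefore $\bC_2=I\otimes c+\PSD_2(\A)$.
\end{proof}

\section{Characterization of all completable and decomposable families}\label{sec:all}
Throughout this section, $\G$ is a connected noncomplete graph with $n$ vertices whose largest clique has size $\omega$. Thus $2\le\omega<n$.

\begin{theorem}\label{thm:comp}
For a proper matrix convex family $\bC=(\bC_1,\dots,\bC_n)$, the following statements are equivalent:
\begin{enumerate}
\item $\bC$ has the completion property on $\G$.
\item $\G$ is chordal, and there is a semidefinite family $\bP$ with $\bC_\omega=\bP_\omega$ and $\bC_n\supseteq\bP_n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Under statement 2, clique submatrices in $\bC$ lie in $\bP$. Applying the block form of Lemma~\ref{lem:grone} to each summand of the algebra gives a completion in $\bP_n\subseteq\bC_n$.

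Assume statement 1. The completion property passes to induced subgraphs. Indeed, a partial matrix on such a subgraph can be extended to $\G$ by a fixed element of $\bC_1$ on the remaining diagonal and zeros on the remaining edges. Hence Theorem~\ref{thm:rigid} applies. After a translation, $\bC_m=\PSD_m(\A)$ for $m\le2$. In particular, every matrix in $\bC$ satisfies the compression hypothesis of Lemma~\ref{lem:force}.

\emph{Step 1: $\PSD_m(\A)\subseteq\bC_m$ for $m\le n$.} We use induction, and let $m\ge3$. Starting from an induced three-vertex path and adding neighbors, we find a connected noncomplete induced subgraph with $m$ vertices. Given invertible $s_1,\dots,s_m\in\A$, specify the entries $s_i^*s_j$ on this subgraph. Its cliques have fewer than $m$ vertices, so by induction their submatrices lie in $\bC$. Let $Z\in\bC_m$ be a completion. For every edge $\{i,j\}$ and every $l$, Lemma~\ref{lem:force} gives $(s_j^*)^{-1}z_{jl}=(s_i^*)^{-1}z_{il}$. By connectedness this element does not depend on $i$, and taking $i=l$ shows that it is $s_l$. Hence $Z=[s_i^*s_l]$. The closed convex hull of these matrices is $\PSD_m(\A)$.

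\emph{Step 2: $\bC_m\subseteq\PSD_m(\A)$ for $m\le\omega$.} Again we use induction, with $m\ge3$. Since $\G$ is connected and noncomplete, some vertex $w$ outside a largest clique has a neighbor $v$ in that clique. By maximality it also has a non-neighbor there. Choose a subclique $Q$ of size $m$ containing both, and let $N\subsetneq Q$ be the set of neighbors of $w$ in $Q$.

Let $X\in\bC_m$ be indexed by $Q$, with $x_{vv}$ invertible, and let $t\in\A$. Extend $X$ to a partial matrix on $Q\cup\{w\}$ by
\[
z_{iw}=x_{iv}t\quad(i\in N),\qquad z_{ww}=t^*x_{vv}t.
\]
The submatrix on $N\cup\{w\}$ is $[I\ \ e_vt]^*X[N][I\ \ e_vt]$. It is positive by the induction hypothesis, and so lies in $\bC$ by Step 1. Let $Z\in\bC_{m+1}$ be a completion. Lemma~\ref{lem:force} gives $z_{wl}=t^*x_{vl}$ for all $l\in Q$. Deleting the index $v$ from $Z$ shows that $X$ stays in $\bC_m$ when its $v$th row is multiplied by $t^*$ on the left and its $v$th column by $t$ on the right.

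Approximating $X$ by $(1-\varepsilon)X+\varepsilon I\otimes1$ removes the invertibility assumption, and permutation invariance extends the conclusion to every index. So $[t_i^*x_{ij}t_j]\in\bC_m$ for all $X\in\bC_m$ and all $t_i\in\A$. Compressing to the normalized all-ones vector gives $\sum_{i,j}t_i^*x_{ij}t_j\succeq0$. Thus $X\in\PSD_m(\A)$.

\emph{Step 3: $\G$ is chordal.} Suppose that $1,\dots,m$ is an induced cycle with $m\ge4$. Put the unit $1$ on the diagonal and on all edges of the cycle except $\{1,m\}$, which receives $-1$. All clique submatrices are positive. In a completion $Z$, Lemma~\ref{lem:force} makes the rows $1,2,\dots,m$ successively equal. Then $-1=z_{1m}=z_{mm}=1$, which is absurd.
\end{proof}

\begin{remark}\label{rem:unique}
Step 1 is valid for any algebra $\A$ with $\bC_2=\PSD_2(\A)$. Applying it on a path, with $\bC$ itself semidefinite, shows that two semidefinite families which agree at size two contain each other at all sizes. So the family $\bP$ in the theorem is unique.
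\end{remark}

\begin{theorem}\label{thm:dec}
Let $\bK=(\bK_1,\dots,\bK_n)$ be a proper conic family.
\begin{enumerate}
\item $\bK$ has the decomposition property on $\G$ if and only if $\G$ is chordal and there is a conic semidefinite family $\bP$ with $\bK_\omega=\bP_\omega$ and $\bK_n\subseteq\bP_n$.
\item $\bK$ has both the completion and the decomposition property on $\G$ if and only if $\G$ is chordal and $\bK$ is semidefinite.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the duality argument of \cite{AHMR,PPS,ZRQ}. Identify partial matrices with matrices of sparsity pattern $\G$, and take dual cones within the spaces of such matrices.

The cone of $\bK$-completable partial matrices is closed by Lemma~\ref{lem:cone}(1). Its dual consists of the elements of $\bK_n^\circ$ with sparsity pattern $\G$. The cone of partial matrices with clique submatrices in $\bK$ is also closed. Its dual is the closure of the sum, over the cliques $Q$, of the cones of elements of $\bK_n^\circ$ supported on $Q$. This sum is already closed, since its terms are closed subcones of one closed pointed cone. Therefore $\bK$ has the completion property if and only if $\bK^\circ$ has the decomposition property.

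Statement 1 follows by applying Theorem~\ref{thm:comp} to $\bK^\circ$ and taking duals. Here the semidefinite family has $c=0$, because its first member is a pointed cone. For statement 2, the two properties give semidefinite families with $\bP_n\subseteq\bK_n\subseteq\bP'_n$ and $\bP_2=\bK_2=\bP'_2$. By Remark~\ref{rem:unique}, $\bP=\bP'=\bK$. The converse follows from statement 1 and Theorem~\ref{thm:comp}.
\end{proof}

For PSD and phase-bounded cones the two properties hold on the same graphs. This is not so in general.

\begin{example}
Let $\A=\C^{3\times3}$, let $\bK_m=\PSD_m(\A)$ for $m\le2$, and let $\bK_3$ consist of all $X$ with $S^*XS\in\bK_2$ for every $S\in\C^{3\times2}$. By Theorem~\ref{thm:comp}, $\bK$ has the completion property on the three-vertex path. Put $\xi=\sum_{i=1}^3e_i\otimes e_i$. The matrix $2I_9-\xi\xi^*$ is not PSD, since $\|\xi\|^2=3$. It lies in $\bK_3$, since $\|(S^*\otimes I)\xi\|^2=2$ for every isometry $S\in\C^{3\times2}$. By Remark~\ref{rem:unique} and Theorem~\ref{thm:dec}, $\bK$ lacks the decomposition property. Its dual has the decomposition property and lacks the completion property.
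\end{example}

\section{Numerical ranges, matrix functions, and real matrices}\label{sec:app}
The applications rest on one observation. If $\PSD_2(\A)$ is invariant under the transposition $[x_{ij}]\mapsto[x_{ji}]$, then $\A$ is commutative. Otherwise $\A$ would contain matrix units $E_{ij}$, $i,j\le2$, and $[E_{ij}]$ is positive while $[E_{ji}]$ is not. The positive cone of a commutative $\A$ is \emph{simplicial}, that is, generated by a basis of $\R^d$.

\begin{corollary}\label{cor:nr}
Let $\G$ be connected, noncomplete and chordal.
\begin{enumerate}
\item Let $\Delta\subseteq\R^d$ be closed and convex, with nonempty interior and no lines. Then $\bW(\Delta)$ has the completion property on $\G$ if and only if $\Delta$ is a translate of a simplicial cone. If $\Delta$ is a cone, the same criterion holds for the decomposition property.
\item Let $\Delta\subseteq\C$ be any nonempty closed convex set. The complex matrices with numerical range in $\Delta$ have the completion property on $\G$ if and only if $\Delta$ is a translate of a convex cone.
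\end{enumerate}
\end{corollary}
\begin{proof}
The set $\bW_2(\Delta)$ is invariant under transposition, as one sees by replacing $v$ with $\bar v$. Necessity in statement 1 thus follows from Theorems~\ref{thm:comp} and~\ref{thm:dec} and the observation above. Conversely, $\bW_m(\R_+^d)$ is a product of $d$ PSD cones. Statement 2 follows by Remark~\ref{rem:red}, since a closed pointed convex cone of dimension at most two is simplicial in its span.
\end{proof}

Among planar regions with interior and without lines, the sectors treated in \cite{WCKQ,ZRQ} are therefore the only ones, up to translation, that admit a clique theorem. In particular, it fails for every disk, every polygon, and every sector cut off by a disk. By Theorem~\ref{thm:comp}, it also fails when a phase bound is combined with a positive bound on the spectral norm, since $\bC_1$ is then bounded.

\begin{corollary}
Let $\mathcal U\ne0$ be a finite-dimensional space of real functions on a set, spanned by its cone $\mathcal U_+$ of nonnegative members. Consider the pointwise PSD matrix functions with entries in $\mathcal U+\mathbf{i}\,\mathcal U$. On a connected noncomplete chordal graph, each of the completion and decomposition properties holds if and only if $\mathcal U_+$ is simplicial.
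\end{corollary}
\begin{proof}
The family in question is $\bW(\mathcal U_+)$, and $\mathcal U_+$ is closed and pointed with nonempty interior.
\end{proof}

Thus the failure of clique decomposition for polynomial matrices, exhibited over the reals in \cite{ZF}, occurs for Hermitian matrix functions over every such space with a nonsimplicial nonnegative cone.

Finally, define \emph{real} conic families by using real symmetric $X_k$ and real $S_i$.

\begin{corollary}\label{cor:real}
Let $\bR=(\bR_1,\dots,\bR_n)$, $n\ge6$, be a proper real conic family. Suppose that it has the completion property on the graph with maximal cliques $\{1,2,3,4\}$ and $\{1,2,5,6\}$. Then, after a linear change of coordinates in $\R^d$, each $\bR_m$ is a product of $d$ real PSD cones.
\end{corollary}
\begin{proof}
Let $\rho$ replace each complex entry $\alpha+\mathbf{i}\beta$ by $\smat{\alpha&-\beta\\\beta&\alpha}$. The sets $\bK_m=\{X\mid\rho(X)\in\bR_{2m}\}$, $m\le3$, form a proper conic family with $\bK_1=\bR_1$. Given a partial matrix on the three-vertex path with clique submatrices in $\bK$, its image under $\rho$ has a completion $Z\in\bR_6$. Put $J=\rho(\mathbf{i}I)$. Then $(Z+J^{\mathsf T}ZJ)/2$ is also a completion, and it lies in the range of $\rho$ because it commutes with $J$. So Theorem~\ref{thm:rigid} applies to $\bK$.

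Transposition in $\bK_2$ corresponds to congruence by $\operatorname{diag}(1,-1,1,-1)$ in $\bR_4$. Hence the algebra is commutative, and we may assume that $\bR_1=\R_+^d$. Now $\bR_m$ contains all $vv^{\mathsf T}\otimes x$ with $x\in\R^d_+$, and each of its elements satisfies $v^{\mathsf T}Xv\in\R_+^d$ for all $v\in\R^m$. These two facts identify $\bR_m$ with the product of $d$ PSD cones.
\end{proof}

\begin{example}
Over the reals, three vertices do not suffice. Let $\bR_m$ be the cone of triples $(M_{11},\,M_{12}+M_{21},\,M_{22})$, where $M$ is a real PSD matrix with four $m$-by-$m$ blocks. Then $\bR_1$ is the cone of nonnegative binary quadratic forms, which is not simplicial. A diagonal entry of a triple determines the $2$-by-$2$ principal submatrix of $M$ belonging to that vertex. So the matrices $M$ chosen for the two edges of a three-vertex path agree on their overlap, and Lemma~\ref{lem:grone} gives a completion.
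\end{example}

\section{Conclusion}\label{sec:con}
We have determined, graph by graph, the matrix convex constraints for which completion reduces to cliques, and the conic ones for which decomposition does. Even the $3$-by-$3$ completion problem forces an associative product on the space of entries. At the clique sizes, the linear reduction to PSD cones used in \cite{ZRQ} is therefore the only mechanism available, once blocks of arbitrary size are allowed.

Some questions remain. The last example shows that real families with the completion property on trees form a larger class, which we have not classified. Our proof uses differentiability almost everywhere and does not cover infinite-dimensional spaces of entries. For applications it would also be useful to know by how much a constraint, such as a joint gain and phase bound, must be relaxed before completions exist.

\appendix
\section{Proof of Lemma~\ref{lem:saddle}}\label{app}
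A finite convex-concave function on $\Omega$ is locally Lipschitz \cite[Thm.~35.1]{Roc}, so it is differentiable almost everywhere by Rademacher's theorem. On $\Omega_F$ put $T=(\nabla_1F,-\nabla_2F)$. For $p=(p_1,p_2)$ and $q=(q_1,q_2)$ in $\Omega_F$, convexity and concavity give
\[
F(q_1,p_2)-F(p_1,q_2)\ge T(p)\cdot(q-p).
\]
Adding the inequality with $p$ and $q$ exchanged shows that $T$ is monotone. Extend it to a maximal monotone operator $\hat T$. Mignot's theorem \cite{Mig} (see also \cite[Sec.~3]{AA}) states that, at almost every point $p$ of its domain, a maximal monotone operator on a Euclidean space is single valued and admits a matrix $N$ with
\[
v=\hat T(p)+N(q-p)+o(|q-p|)\qquad\text{as }q\to p,\ v\in\hat T(q).
\]
Changing the sign of the second component gives the stated expansion with some matrix $M$.

To see that $M$ is symmetric, consider for small $t>0$ the Lipschitz functions
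\[
F_t(u)=t^{-2}\big(F(p+tu)-F(p)-t\,\nabla F(p)\cdot u\big)
\]
on the unit ball. By the expansion, their gradients converge in $L^\infty$ to the field $u\mapsto Mu$ as $t\to0$. Each gradient is curl free in the sense of distributions, and so the limit is curl free as well. This means that $M=M^{\mathsf T}$.\qed

\end{document}
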